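\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{e_{\mathrm{p}}}
\newcommand{\lp}{l_{\mathrm{p}}}
\newcommand{\Wl}{W_{\mathrm{loc}}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{Approximate Dynamic Programming for Constrained Piecewise Affine Systems with an Error Tolerance Independent of the Safe Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate dynamic programming (ADP) controls a constrained piecewise affine (PWA) system by a one-step look-ahead on a learned value function. The existing stability and safety guarantee for this method covers a sub-level set that can be small, and it requires a small relative approximation error. In this paper, we keep the form of the policies and of the error conditions, and change the target function that is learned. We consider continuous PWA dynamics, 1-/$\infty$-norm costs, polyhedral input constraints, and a compact union-of-polyhedra state constraint with the origin in its interior. We prove that error tolerance is a local property. Suppose that some PWA target tolerates given, possibly time-varying, errors near the origin. Then finitely many value iterations produce a PWA target that tolerates the same errors, with exponential stability and constraint satisfaction, on any prescribed compact set of states that can be steered to the origin through the interior of the constraint set. If the system is linear, stabilizable, and free of input constraints near the origin, every relative error below 100\% can be tolerated. In general, every relative error below $(1-\rho)/(1+\rho)$ can be tolerated, where $\rho$ is the best local decay rate. In the worst case, no PWA target improves this threshold. The price is a target whose range can grow exponentially with the time needed to reach the origin, and an example shows that this growth is unavoidable.
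\end{abstract}

\begin{IEEEkeywords}
Approximate dynamic programming, constrained control, approximation errors, piecewise affine systems.
\end{IEEEkeywords}

\section{INTRODUCTION}
\subsection{Backgrounds}
Piecewise affine (PWA) models describe systems with contacts, saturations, and switches. Under constraints, they are usually controlled by hybrid model predictive control (MPC) \cite{borrelli}, which solves online a mixed-integer linear program (MILP) that grows with the horizon. Approximate dynamic programming (ADP) replaces the horizon by a learned value function, the critic. The input then comes from a one-step problem, or from a second learned function, the actor, that nearly solves this problem. Both functions are inexact. One therefore needs to know how large their errors may be, and from which initial states the closed loop is stable and safe. By safe, we mean that the constraints hold at all times.

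He, Shi, van den Boom, and De Schutter \cite{he} studied this question for value iteration (VI) with PWA penalties. Let $l$ be the stage cost, and let $\zeta$ be the relative error of the critic with respect to an exact iterate. Let the actor error, the iterates, and the VI residual be bounded by $\ep$, $\gamma$, and $\beta$ times $l(x,0)$, respectively. Their main result \cite[Theorem 2]{he} states asymptotic stability and safety when
\begin{equation}\label{old}
(1+\zeta)(1-\beta)>\max(2\zeta\gamma+\ep,\,1).
\end{equation}
This result has two limitations. First, it covers only an intersection of sub-level sets inside the constraint set. As noted in \cite{he}, this set can be small however accurate the critic is. Second, \eqref{old} forces $\zeta<1/(2\gamma-1)$, and $\gamma$ is large when the origin can only be reached slowly or expensively. For the pendulum of \cite{he}, the admissible error is below 2\% (Section V.A).

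\subsection{Related work}
\emph{Learned value functions under constraints:} Apart from \cite{he}, the closest work is that of Chatzikiriakos et al.\ \cite{chatz}. They learn the value function of a soft-constrained MPC problem with tightened constraints. They prove input-to-state stability with respect to the error, and safety on the feasible set of the tightened problem. For safety, twice the uniform error must be smaller than the stage cost at the admissible states outside this set \cite[Theorems 3 and 4]{chatz}. We take from their work the use of a tightened penalty that is high enough to keep a sub-level set inside the constraints. Related approaches learn a policy through such a value function \cite{stat}, or learn a barrier function that provides safety \cite{sacbf}. In \cite{hamilton}, a set-based value function describes the whole domain of stabilization without state constraints, and the learned controller is verified afterwards.

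\emph{Stability of value iteration:} Heydari \cite{heydari} proves stability of unconstrained approximate VI when the error per iteration is a small enough fraction of the stage cost. The recent analysis of stopping criteria in \cite{granzotto} assumes exact iterations. A poor terminal cost can be compensated by a longer horizon \cite{kohler}, at the expense of a larger online problem.

\emph{Origins of the tools:} Exponentially increasing weights, or reverse discounting, were used in \cite{anderson} to prescribe a decay rate; see \cite{benahmed} for time-dependent costs in nonlinear systems. Our convergence and cost estimates follow relaxed dynamic programming \cite{lincoln,grune} and its use on sub-level sets in \cite{boccia}. The invariant sets in Lemma \ref{block} are attractor blocks in the sense of \cite{mcgehee}.

To our knowledge, none of these works determines which errors a one-step policy can tolerate on a prescribed region when the learned function may be designed.

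\subsection{Methods and contributions of this paper}
We change only the function to which the critic is fitted. The new VI tightens the constraints, caps the value function, and multiplies the cost-to-go by $(1+\zeta)/(1-\zeta)$. We assume continuous PWA dynamics and a compact state constraint set with the origin in its interior (Assumption \ref{A1}). Let $X^\circ$ be the set of states that can be steered to the origin through the interior of this set. Our contributions are as follows.

\begin{enumerate}
\item Any errors that some PWA target tolerates near the origin can be tolerated on every compact subset of $X^\circ$, with exponential stability and safety. Here the critic may change between time steps. Thus enlarging the region costs no tolerance.

\item Condition \eqref{old} is replaced by $\zeta<(1-\rho)/(1+\rho)$, with no restriction on $\ep$. The rate $\rho$ depends only on the dynamics and input constraints near the origin. If the dynamics are linear and stabilizable near the origin and the input constraints are inactive there, $\zeta<1$ is enough.

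\item For $\zeta<(1-\rho)/(1+\rho)$, we bound the closed-loop cost. When $2\zeta\gamma<1+\zeta$, the bound is a multiple of the optimal cost of the tightened problem, with a smaller factor than in \cite[Corollary 1]{he}.

\item We prove limits that hold for every PWA target. If the mode matrices are nonsingular and $\ep>0$, no region exceeds $X^\circ$ by more than a null set. Scalar examples show that the threshold in 2) is tight in the worst case. So is the factor in 3), for an exact actor and time-varying critics.
\end{enumerate}

The errors are measured relative to the new target, whose range can be much larger than that of the usual value function. We prove that this is unavoidable in general. We do not claim that the new target needs fewer samples or a smaller network.

\section{Preliminaries}
\emph{Notations:} PWA functions have finitely many polyhedral pieces, and a union of polyhedra (UoP) is a finite union of closed polyhedra. The norm $\|x\|$ is the state cost $l(x,0)$ defined below. Distances are taken in this norm, and $B_r=\{x\mid\|x\|\le r\}$. A null set is a set of Lebesgue measure zero.

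\subsection{Optimal control of PWA systems}
We consider the system
\begin{equation}\label{system}
x_{t+1}=f(x_t,u_t)=A_ix_t+B_iu_t+f_i\quad\text{if }(x_t,u_t)\in\mathcal C_i,
\end{equation}
with constraints $x_t\in X$, $u_t\in U$ and cost $\sum_{t\ge0}l(x_t,u_t)$. Finitely many polyhedra $\mathcal C_i$ partition $\R^n\times\R^m$.

\begin{assumption}\label{A1}
\begin{itemize}
\item \emph{Dynamics:} $f$ is continuous and $f(0,0)=0$.
\item \emph{Constraints:} $X$ is a compact UoP with $0\in\inte X$, and $U$ is a polyhedron with $0\in U$.
\item \emph{Stage cost:} $l(x,u)=\|Qx\|_{q_1}+\|Ru\|_{q_2}$ with $q_1,q_2\in\{1,\infty\}$ and $Q,R$ of full column rank.
\end{itemize}
\end{assumption}

Assumption \ref{A1} is in force throughout the paper, and inputs always lie in $U$. The theorem in \cite{he} is also stated on a compact subset of the state constraints. We do not use its assumption of finite-time controllability.

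Let $\bar X$ be the set of states with finite optimal constrained cost. The \emph{strictly stabilizable set} $X^\circ$ consists of the states $x_0$ from which some input sequence gives $x_t\in\inte X$ for all $t\ge0$ and $x_t\to0$. The \emph{local rate} $\rho$ is the infimum of all $\theta>0$ for which there are $c\ge1$ and $r>0$ such that, from every $x_0\in B_r$, some input sequence gives
\begin{equation}\label{rate}
l(x_t,u_t)\le c\,\theta^t\|x_0\|,\quad t\ge0.
\end{equation}

\begin{remark}
If $\rho<1$, then $X^\circ$ is open and contained in $\bar X$. Indeed, a trajectory that has reached a small ball can be continued as in \eqref{rate}, and nearby states reach the ball with the same inputs. A standard monotonicity argument shows that the two sets usually differ by a null set. Add $s$ to the right-hand sides of all inequalities defining $X$. Then $X^\circ(s)\subseteq\bar X(s)\subseteq X^\circ(s')$ for $s<s'$. Hence $\bar X(s)\setminus X^\circ(s)$ is null wherever the volume of $X^\circ(s)$ is continuous in $s$, that is, for all but countably many $s$ near $0$.
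\end{remark}

\subsection{Approximate policies and error tolerance}
Fix $\zeta\in(0,1)$ and $\ep\ge0$, and put
\begin{equation*}
\kappa=\frac{1+\zeta}{1-\zeta}.
\end{equation*}
A \emph{reference} is a continuous PWA function $W:\R^n\to\R$ with $W(0)=0$ and $W>0$ elsewhere. A continuous PWA critic $\hat J$ is fitted to the \emph{target} $V=W/(1-\zeta)$. The error conditions have the same form as in \cite{he}.

(C1): $|\hat J-V|\le\zeta V$, or equivalently $W\le\hat J\le\kappa W$.

(C2): The input $u$ applied at the state $x$ satisfies
\begin{equation*}
l(x,u)+\hat J(f(x,u))\le\min_{v\in U}\big[l(x,v)+\hat J(f(x,v))\big]+\ep\|x\|.
\end{equation*}

The implicit policy of \cite{he} applies a minimizer, so it satisfies C2 with $\ep=0$. For an explicit policy, C2 bounds the actor error.

\begin{definition}
A \emph{closed-loop trajectory} for $W$ is a solution of \eqref{system} in which each $u_t$ satisfies C2 at $x_t$ for some critic satisfying C1. The reference $W$ \emph{tolerates} $(\zeta,\ep)$ on a set $\Omega$ if there are $c\ge1$ and $\lambda\in(0,1)$ such that every closed-loop trajectory starting in $\Omega$ satisfies
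\begin{equation*}
x_t\in X,\qquad\|x_t\|\le c\lambda^t\|x_0\|,\qquad t\ge0.
\end{equation*}
It tolerates $(\zeta,\ep)$ \emph{locally} if it does so on a neighborhood of the origin.
\end{definition}

This definition covers a fixed critic with a fixed policy, as in \cite{he}, and also critics that are updated during operation. For continuous $W\ge0$, let
\begin{equation*}
m_W(x)=\min_{v\in U}\big[l(x,v)+\kappa W(f(x,v))\big].
\end{equation*}
Let $F_W(x)$ be the set of all $f(x,u)$ with $u\in U$ and
\begin{equation}\label{incl}
l(x,u)+W(f(x,u))\le m_W(x)+\ep\|x\|.
\end{equation}

\begin{lemma}\label{succ}
Let $W$ be a reference.

(i) C1 and C2 imply \eqref{incl}, even with $\hat J$ in place of $W$ on the left-hand side.

(ii) Every point of $F_W(x)$ is the successor of $x$ for some critic and input satisfying C1 and C2.

(iii) $F_W$ has nonempty values, is upper semicontinuous, and maps compact sets to compact sets.
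\end{lemma}

Thus the state sequences of the closed-loop trajectories are exactly the solutions of $x_{t+1}\in F_W(x_t)$. The proofs of the lemmas and of the later results are in the Appendix.

\section{Value Iteration with Tightened Penalties and Reverse Discounting}
Let $d(x)=\dist(x,\R^n\setminus\inte X)$, which is continuous and PWA. For a margin $\delta>0$ and a height $p>0$, we define
\begin{equation}\label{penalty}
X_\delta=\{x\mid d(x)\ge\delta\},\quad P(x)=p\max\{0,\,1-d(x)/\delta\}.
\end{equation}
The penalty vanishes on $X_\delta$ and equals $p$ outside $\inte X$. We tighten the union $X$ and not its individual polyhedra, so that no gap opens between adjacent polyhedra.

Following \cite{he}, we consider two initializations. Option (a) starts from zero. Option (b) starts from a local design, for which we need the next lemma.

\begin{lemma}\label{block}
Suppose that the reference $\Wl$ tolerates $(\zeta,\ep)$ locally. Then there are compact UoPs $D'$ and $D$ with $0\in\inte D'$, $D'\subset\inte D$, and $D\subset\inte X$, such that $F_{\Wl}(D)\subseteq D'$ and $\Wl$ tolerates $(\zeta,\ep)$ on $D$.
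\end{lemma}

Let $\varphi(x)=\dist(x,D')/\omega$, where $\omega>0$ is the distance between $D'$ and $\R^n\setminus\inte D$. Then $\varphi=0$ on $D'$ and $\varphi\ge1$ outside $\inte D$. Each option specifies an additional state cost $h$ and a cap $\bar W$. We write $\lp(x,u)=l(x,u)+h(x)+P(x)$ and define the Bellman operator
\begin{equation}\label{bellman}
\Gamma W(x)=\min\Big\{\bar W(x),\ \min_{u\in U}\big[\lp(x,u)+\kappa W(f(x,u))\big]\Big\}.
\end{equation}

\begin{algorithm}
\caption{Error-tolerant value iteration}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Output:} A target $V=W_k/(1-\zeta)$.
\State Option (a): Choose $\eta>\ep$, $p$, and $\delta$ with $0\in X_\delta$. Set $h(x)=\eta\|x\|$, $\bar W=p$, and $W_0=0$.
\Statex Option (b): Choose $p$, and $\delta$ with $D\subseteq X_\delta$. Set $h(x)=\ep\|x\|+\Wl(x)$, $\bar W=\min\{p,\Wl+p\varphi\}$, and $W_0=\bar W$.
\For{$j=1,\dots,k$}
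\State $W_j\leftarrow\Gamma W_{j-1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The factor $\kappa$ absorbs the critic error, and $h$ absorbs the actor error. Evaluating \eqref{bellman} at a sample requires a one-step MILP, as in \cite{he}.

\begin{theorem}\label{structure}
In both options, each $W_k$ with $k\ge1$ is a reference and satisfies $P\le W_k\le p$. In particular,
\begin{equation*}
S_k=\{x\mid W_k(x)<p\}
\end{equation*}
is an open subset of $\inte X$ that contains the origin. In option (b), we also have $\min\{p,\Wl\}\le W_k\le W_{k-1}$.
\end{theorem}

It is therefore enough to fit the critic on $X$. If $\hat J$ satisfies C1 for $W_k$ on $X$, then $\min\{p,\max\{\hat J,P\}\}$ satisfies it everywhere. Moreover, C1 follows from a bound on the error made in each iteration, by an argument similar to that in \cite[Section V.A]{he}.

\begin{proposition}\label{iter}
Let $\hat W_0=W_0$, and let $\hat W_1,\dots,\hat W_k$ be continuous PWA functions with
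\begin{equation*}
|\hat W_j(x)-\Gamma\hat W_{j-1}(x)|\le\zeta\min\{\|x\|,\bar W(x)\}
\end{equation*}
for all $x$ and $j$. Then $\hat J=\hat W_k/(1-\zeta)$ satisfies C1 for $W_k$.
\end{proposition}

\section{Performance analysis}
We first establish stability and safety, then bound the cost, and finally show what no choice of reference can achieve.

\subsection{Stability and safety analysis}
We begin with a bound on the number of iterations in option (a). The condition $\zeta<(1-\rho)/(1+\rho)$ is equivalent to $\kappa\rho<1$. When it holds, we fix $\theta\in(\rho,1/\kappa)$ and constants $c,r$ satisfying \eqref{rate}, with $r$ so small that $B_{cr}\subset\inte X$. Let $J^\kappa_\delta(x)$ be the infimum of $\sum_{t\ge0}\kappa^tl(x_t,u_t)$ over the trajectories that start at $x$ and stay in $X_\delta$.

\begin{lemma}\label{residual}
Consider option (a) with $\kappa\rho<1$, $B_{cr}\subseteq X_\delta$, and $p\ge r$. Put $b=(1+\eta)c/(1-\kappa\theta)$, $\bar b=\max\{b,p/r\}$, and
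\begin{equation}\label{kbar}
\bar k=\left\lceil\frac{\ln(p/r)}{\ln\kappa}\right\rceil+\left\lceil b\ln\frac{b\bar b}{\eta-\ep}\right\rceil .
\end{equation}
Then $W_k\le(1+\eta)J^\kappa_\delta$ for all $k$. For $k\ge\bar k$ and $x\in S_k$,
\begin{equation}\label{key}
\|x\|\le W_k(x)\le\bar b\|x\|,\quad m_{W_k}(x)+\ep\|x\|\le W_k(x).
\end{equation}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{main}
Let Assumption \ref{A1} hold, let $\zeta\in(0,1)$ and $\ep\ge0$, and let $\Omega$ be any compact subset of $X^\circ$. Consider the following property of Algorithm \ref{alg}:

(S): There are $\delta_0,p_0>0$ such that, for all $\delta\in(0,\delta_0]$, all $p>p_0$, and all sufficiently large $k$, we have $\Omega\subset S_k$ and $W_k$ tolerates $(\zeta,\ep)$ on $S_k$.

(i) If a reference $\Wl$ tolerates $(\zeta,\ep)$ locally, then S holds for option (b). Hence some reference tolerates $(\zeta,\ep)$ on a neighborhood of $\Omega\cup\{0\}$ if and only if some reference tolerates $(\zeta,\ep)$ locally.

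(ii) Suppose that $f(x,u)=Ax+Bu$ near $(0,0)$ and that $0\in\inte U$. If $(A,B)$ is stabilizable, then a reference $\Wl$ as in (i) exists, whatever the values of $\zeta$ and $\ep$. Otherwise, none exists.

(iii) If
\begin{equation}\label{new}
\zeta<\frac{1-\rho}{1+\rho},
\end{equation}
then S holds for option (a), with any $\eta>\ep$ and all $k\ge\bar k$. Furthermore, every closed-loop step from $x\in S_k$ to $x^+$ satisfies
\begin{equation}\label{decrease}
l(x,u)+W_k(x^+)\le l(x,u)+\hat J(x^+)\le W_k(x).
\end{equation}
\end{theorem}

In case (ii), the condition $\zeta<1$ cannot be relaxed in general, since a relative error of $1$ admits the critic $\hat J=0$. The proof gives $\Wl$ explicitly. The parameters $\delta$, $p$, $k$ and the constants in the exponential bound depend on $\Omega$, but the admissible errors do not.

\begin{remark}\label{compare}
Condition \eqref{new} is implied by the setting of \cite{he}. There, the optimal soft-constrained cost $J$ satisfies $J\le\gamma\|\cdot\|$ on $\bar X$, which must be a neighborhood of the origin if a safe and stable closed loop exists. Along an optimal trajectory from a small $x_0$, we have $\|x_t\|\le l(x_t,u_t)\le J(x_t)\le\gamma\|x_0\|$ and $J(x_{t+1})\le(1-1/\gamma)J(x_t)$. Hence $\rho\le1-1/\gamma$, and
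\begin{equation*}
\frac{1}{2\gamma-1}\le\frac{1-\rho}{1+\rho}.
\end{equation*}
Since \eqref{old} requires $\zeta<1/(2\gamma-1)$, it implies \eqref{new}.
\end{remark}

Inequality \eqref{decrease} has two further consequences for option (a).
\begin{itemize}
\item If the critic is in fact accurate to $\zeta'<\zeta$, then $W_k(x^+)\le\frac{1-\zeta}{1-\zeta'}W_k(x)$. This rate does not depend on $\Omega$.
\item A fixed critic is itself a Lyapunov function: $\hat J(x^+)-\hat J(x)\le-\|x\|$ wherever $\hat J(x)<p$. This set contains $\Omega$ once $p>\kappa(1+\eta)\sup_\Omega J^\kappa_\delta$. The one-step MILP test in \cite[Section V.C]{he} then certifies all of $\Omega$, without the multi-step test used there to enlarge the region.
\end{itemize}

\subsection{Sub-optimality analysis}
Let $J^*_\delta(x)$ be the optimal undiscounted cost with the state constraint $x_t\in X_\delta$.

\begin{corollary}\label{cost}
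Under the assumptions of Lemma \ref{residual}, let $k\ge\bar k$ and $x_0\in S_k$. Then every closed-loop trajectory from $x_0$ satisfies
\begin{equation*}
\sum_{t\ge0}l(x_t,u_t)\le W_k(x_0)\le(1+\eta)J^\kappa_\delta(x_0).
\end{equation*}
Suppose in addition that $J^*_\delta(y)\le\gamma\|y\|$ whenever $J^*_\delta(y)\le J^*_\delta(x_0)$, where $\gamma\ge1$ and $2\zeta\gamma<1+\zeta$. Then
\begin{equation}\label{factor}
\sum_{t\ge0}l(x_t,u_t)\le(1+\eta)\frac{1-\zeta}{1+\zeta-2\zeta\gamma}\,J^*_\delta(x_0).
\end{equation}
\end{corollary}

The factor in \cite[Corollary 1]{he}, which multiplies a soft-constrained iterate, is $(1-\zeta)/(1-2\zeta\gamma-\ep)$ and requires $2\zeta\gamma+\ep<1$. In that range, $(1+\ep)(1-2\zeta\gamma-\ep)\le1-2\zeta\gamma$. Hence the factor in \eqref{factor} is strictly smaller when $\eta$ is close to $\ep$.

\subsection{Limits that hold for every reference}
Three of the following statements use the scalar system
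\begin{equation}\label{scalar}
f(x,u)=\max\{a|x|,\,|x|-|u|\},\quad l(x,u)=|x|+\varepsilon|u|,
\end{equation}
with $U=[-1,1]$, $a\in[0,1)$, and $\varepsilon>0$. Its local rate is $\rho=a$, because $|x_t|\ge a^t|x_0|$, with equality for $u_t=(1-a)|x_t|$.

\begin{theorem}\label{limits}
Let $\zeta\in(0,1)$ and $\ep\ge0$.

(i) \emph{Region:} Consider any system satisfying Assumption \ref{A1} in which all $A_i$ are nonsingular, and let $\ep>0$. There is a null set $Z$ such that every set on which some reference tolerates $(\zeta,\ep)$ is contained in $X^\circ\cup Z$.

(ii) \emph{Tolerance:} For \eqref{scalar} with $X=[-1,1]$ and $\zeta\ge(1-a)/(1+a)$, no reference tolerates $(\zeta,\ep)$ locally.

(iii) \emph{Cost:} Let $\gamma>1$, $2\zeta\gamma<1+\zeta$, and $\delta<1$. Consider \eqref{scalar} with $X=[-1,1]$, $\varepsilon<\gamma-1$, and $a=1-1/(\gamma-\varepsilon)$. Then $J^*_\delta\le\gamma\|\cdot\|$ on $X_\delta$. For every reference and every small enough $x_0>0$, some closed-loop trajectory costs at least $J^*_\delta(x_0)/(\gamma(1-\kappa a))$. As $\varepsilon\to0$, the factor $1/(\gamma(1-\kappa a))$ tends to $(1-\zeta)/(1+\zeta-2\zeta\gamma)$.

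(iv) \emph{Range:} Consider \eqref{scalar} with $a=0$, $\varepsilon=1$, and $X=[-N-1,N+1]$ for an integer $N\ge2$. Let $\mathcal R(W)=\max_{[1,N]}W/\min_{[1,N]}W$. Every reference that tolerates $(\zeta,\ep)$ on $[-N,N]$ has $\mathcal R(W)>\kappa^{N-1}$. Option (a) with $\delta\le1$ and $p,k\ge1$ gives $\mathcal R(W_k)\le c'\kappa^N$, where $c'$ depends only on $\zeta$ and $\eta$.
\end{theorem}

The lower bounds in (i), (ii), and (iv) are attained with a single fixed critic. The one in (iii) uses critics that change with time. It matches \eqref{factor} for $\ep=0$ and $\eta\to0$.

Part (iv) also shows that the target had to be changed. For that system, the undiscounted iterates from zero have $\mathcal R\le N(N+3)/2$ for any penalty that vanishes on $[-N,N]$. They therefore tolerate only $\zeta=O(\ln N/N)$, whereas Theorem \ref{main} allows every $\zeta<1$.

\section{Case study}
Both examples are treated analytically.

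\subsection{Example 1: inverted pendulum with elastic walls}
Near the origin, the pendulum in \cite[Section VI.A]{he} has
\begin{equation*}
A=\begin{bmatrix}1&0.05\\0.5&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.05\end{bmatrix},
\end{equation*}
and its stage cost is $\max\{20|q|,|\dot q|\}+|u|$ with $x=(q,\dot q)$. The variable $z=\sqrt{10}\,q+\dot q$ obeys $z_{t+1}=\mu z_t+0.05u_t$, where $\mu=1+0.05\sqrt{10}$. A trajectory that stays in this mode and converges must therefore have $\sum_t|u_t|\ge20\mu|z_0|$. For $x_0=s\,(0.05,1)$ with small $s>0$, we have $\|x_0\|=s$ and $z_0=\mu s$. Hence $\gamma\ge1+20\mu^2>27.8$, and \eqref{old} requires $\zeta<0.019$.

On the other hand, $(A,B)$ is controllable and $0\in\inte U$, so a deadbeat feedback gives $\rho=0$. Theorem \ref{main}(iii) applies for every $\zeta<1$, every $\ep$, and every compact subset of $X^\circ$. All four mode matrices are nonsingular, so Theorem \ref{limits}(i) applies as well.

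\subsection{Example 2: integrator with an obstacle}
This example shows that the algorithm of \cite{he} can fail on a large part of $X^\circ$ even for arbitrarily small errors. Let $f(x,u)=x+u$, $U=[-1,1]$, $l(x,u)=|x|+|u|$, and $X=[-0.1,0.1]\cup[0.9,2]$. Then $X^\circ=\inte X$, since every state in $(0.9,2)$ can move into $(0.9,1)$ and then to the origin.

Let $P_0\ge0$ be any continuous PWA penalty that vanishes on $X$. Let $J_k$ with $k\ge2$ be the undiscounted iterate from zero with $P_0$ added to the stage cost. Then $J_k(y)\ge2|y|+P_0(y)$, with equality for $|y|\le1$. For any $\zeta>0$, the critic $\hat J=\max\{(1-\zeta)J_k,\,J_k-P_0\}$ has relative error at most $\zeta$ and is exact on $X$.

Take $x\in(1.1,1.9)$. Every safe successor $y$ satisfies $y\ge0.9$, and so $|u|+\hat J(y)\ge x+0.9$. A successor slightly below $0.9$ gives $|u|+\hat J(y)=x+y<x+0.9$. Thus the implicit policy violates the constraint in its first step, on more than 60\% of $X^\circ$. Algorithm \ref{alg} is safe on any prescribed compact subset of $X^\circ$ for every $\zeta<1$.

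\section{CONCLUSIONS AND FUTURE WORK}
For continuous PWA systems satisfying Assumption \ref{A1}, the errors that a one-step ADP policy can tolerate on a compact neighborhood of the origin in $X^\circ$ are determined near the origin. A tightened, reverse-discounted VI attains this tolerance with a PWA target, given a local design. Without a local design, it tolerates every $\zeta<(1-\rho)/(1+\rho)$ and comes with a cost bound.

Three limitations remain. The error conditions are uniform over the state space, and we do not bound the number of samples needed to meet them. The range of the target can be large when both $\zeta$ and the region are large. Finally, when the dynamics are not linear near the origin, we have a lower bound on the best local tolerance but no formula for it. These are natural topics for further study.

\appendix
\subsection{Proof of Lemma \ref{succ}}
All minima over $U$ are attained, because $l(x,\cdot)$ is coercive. Part (i) follows from $W\le\hat J\le\kappa W$ and C2.

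For (ii), take $y\in F_W(x)$. Let $u$ minimize $l(x,\cdot)$ among the inputs with $f(x,u)=y$, and put $\alpha=l(x,u)+W(y)$. Then $u$ satisfies \eqref{incl}, so $m_W(x)\ge\alpha-\ep\|x\|$. We claim that, for large $\Lambda$ and all $v\in U$,
\begin{equation}\label{well}
l(x,v)+W(f(x,v))+\Lambda\|f(x,v)-y\|\ge\alpha.
\end{equation}
This is clear outside the polytope $\{v\in U\mid l(x,v)\le\alpha\}$. Triangulate this polytope so that all three terms are affine on each simplex. At a vertex with $f(x,v)=y$, \eqref{well} holds by the choice of $u$. At the finitely many other vertices, it holds for large $\Lambda$. This proves the claim.

The critic $\hat J=\min\{\kappa W,\,W+\Lambda\|\cdot-y\|\}$ satisfies C1 and $\hat J(y)=W(y)$. By \eqref{well} and the bound on $m_W(x)$, the minimum in C2 is at least $\alpha-\ep\|x\|$. Hence $u$ satisfies C2.

For (iii), note that $f$ and $W$ are Lipschitz and vanish at the origin. Comparison with $v=0$ shows that every $u$ satisfying \eqref{incl} obeys
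\begin{equation}\label{small}
l(x,u)\le c_W\|x\|
\end{equation}
for a constant $c_W$. The minimizers defining $m_W(x)$ satisfy \eqref{incl}. So $F_W(x)$ is nonempty, these minimizers are locally bounded, and $m_W$ is continuous. The pairs $(x,u)$ satisfying \eqref{incl} thus form a closed set on which $u$ is locally bounded. Therefore $F_W$ is locally bounded with a closed graph, which gives (iii).

\subsection{Proof of Lemma \ref{block}}
Write $F=F_{\Wl}$. Let $\Wl$ tolerate $(\zeta,\ep)$ on $B_r\subset\inte X$ with constants $c,\lambda$. Choose $r'>0$ and an integer $T\ge1$ with $cr'<r$ and $c\lambda^T<1$. By Lemma \ref{succ}(ii), $F^t(B_{r'})\subset\inte B_r$ for all $t$, and $F^T(B_{r'})\subset\inte B_{r'}$.

Define $O_T=\inte B_{r'}$ and, for $t=T-1,\dots,0$,
\begin{equation*}
O_t=\{x\in\inte B_r\mid F(x)\subset O_{t+1}\}.
\end{equation*}
These sets are open by upper semicontinuity. Backward induction gives $F^t(B_{r'})\subset O_t$.

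Set $D_0=B_{r'}\subset O_0$. Given a compact $D_t\subset O_t$ with $t<T-1$, the set $F(D_t)$ is a compact subset of $O_{t+1}$. Choose a finite union of boxes $D_{t+1}\subset O_{t+1}$ that contains $F(D_t)$ in its interior. At the last step, $F(D_{T-1})\subset O_T=\inte D_0$. Hence $D=\bigcup_{t<T}D_t\subset B_r$ satisfies $F(D)\subset\inte D$. The set $F(D)$ is compact and contains the origin. Any finite union of boxes $D'\subset\inte D$ that contains $F(D)$ in its interior has the required properties.

\subsection{Proofs of Theorem \ref{structure} and Proposition \ref{iter}}
Let $W\ge0$ be continuous and PWA with $W(0)=0$. Then $m_W$ is continuous, as in the proof of Lemma \ref{succ}. Its epigraph is the projection of a UoP, and hence a UoP. So $m_W$ is PWA, and so is $\Gamma W=\min\{\bar W,\,h+P+m_W\}$. The input $u=0$ gives $\Gamma W(0)=0$.

In both options $P\le\bar W\le p$. In option (b), this is because $P=0$ on $D$ and $\bar W=p$ outside $D$. Thus $P\le W_k\le p$, and $W_k=p$ outside $\inte X$. For $k\ge1$, we have $W_k\ge\min\{p,\|\cdot\|\}$ in option (a) and $W_k\ge\min\{p,\Wl\}$ in option (b), so $W_k$ is a reference. In option (b), $W_1\le\bar W=W_0$, and monotonicity of $\Gamma$ gives $W_k\le W_{k-1}$. This proves Theorem \ref{structure}.

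For Proposition \ref{iter}, let $e(x)=\zeta\min\{\|x\|,\bar W(x)\}$. Since $e\le\zeta\bar W$ and $e\le\zeta\lp$, a comparison of both terms in \eqref{bellman} gives
\begin{align*}
\Gamma((1+\zeta)W)+e&\le(1+\zeta)\Gamma W,\\
\Gamma((1-\zeta)W)-e&\ge(1-\zeta)\Gamma W.
\end{align*}
By monotonicity and induction, $(1-\zeta)W_j\le\hat W_j\le(1+\zeta)W_j$. Dividing by $1-\zeta$ yields C1.

\subsection{Proof of Lemma \ref{residual}}
Let $G_k(x)$ be the minimum of $\sum_{t=0}^{k-1}\kappa^t\lp(x_t,u_t)$ over all input sequences, with $x_0=x$. Then $G_{k+1}=h+P+m_{G_k}$. Since $\kappa p\ge p$, induction gives $W_k=\min\{p,G_k\}$. On $X_\delta$ we have $\lp\le(1+\eta)l$, so $W_k\le G_k\le(1+\eta)J^\kappa_\delta$.

From $x\in B_r$, the trajectory in \eqref{rate} stays in $B_{cr}\subseteq X_\delta$. Hence
\begin{equation}\label{local}
G_j(x)\le(1+\eta)J^\kappa_\delta(x)\le b\|x\|,\quad x\in B_r,\ j\ge0.
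\end{equation}
Now let $k\ge\bar k$ and $x\in S_k$, so that $\|x\|\le G_k(x)=W_k(x)<p$. Distinguishing $x\in B_r$ from $x\notin B_r$ gives $W_k(x)\le\bar b\|x\|$.

Let $N=\lceil\ln(p/r)/\ln\kappa\rceil$. Since $b>1+\eta$, we have $k\ge N+1$. Take an optimal trajectory for $G_k(x)$, with tail costs $\sigma_t=\kappa^tG_{k-t}(x_t)$. For $N\le t\le k-1$, we have $\kappa^t\|x_t\|\le\sigma_0<p$, and so $x_t\in B_r$. By \eqref{local},
\begin{equation*}
\sigma_t\le b\kappa^t\|x_t\|\le b(\sigma_t-\sigma_{t+1}).
\end{equation*}
Therefore $\sigma_{k-1}\le(1-1/b)^{k-1-N}\sigma_0$.

Replace the last stage of this trajectory by an optimal two-stage continuation. By \eqref{local}, this continuation costs $\kappa^{k-1}G_2(x_{k-1})\le b\sigma_{k-1}$. Hence
\begin{align*}
G_{k+1}(x)-G_k(x)&\le(b-1)\sigma_{k-1}\le b(1-1/b)^{k-N}\sigma_0\\
&\le b\bar b\,e^{-(k-N)/b}\|x\|\le(\eta-\ep)\|x\|,
\end{align*}
where the last step uses \eqref{kbar}. Finally, $W_k\le G_k$ gives
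\begin{equation*}
\eta\|x\|+m_{W_k}(x)\le G_{k+1}(x)\le W_k(x)+(\eta-\ep)\|x\|,
\end{equation*}
which completes the proof of \eqref{key}.

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{cost}}
We first record a consequence of compactness. Let $O$ be a neighborhood of the origin. From each $x\in\Omega$, a finite input sequence reaches $\inte O$ through $\inte X$. By continuity, the same inputs do so from a compact neighborhood of $x$, with $d$ bounded away from zero along the way. A finite subcover of $\Omega$ gives the following fact.

(F): There are $\delta_1>0$ and finitely many finite input sequences such that each $x\in\Omega$ is steered into $O$ by one of them, with all states in $X_{\delta_1}$.

\subsubsection{Proof of (i)}
Apply F with $O=D'$, and let $T\ge1$ bound the lengths of the sequences. Choose $\delta_0\le\delta_1$ with $D\subseteq X_{\delta_0}$. Choose $p_0$ to bound $m_{\Wl}(x)+\ep\|x\|$ on $D$, and also to bound
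\begin{equation}\label{steer}
\sum_{t=0}^{\tau-1}\kappa^t\big[l(x_t,u_t)+h(x_t)\big]+\kappa^\tau\Wl(x_\tau)
\end{equation}
over all trajectories given by F, where $\tau$ is the length of the sequence. Neither bound depends on $\delta$ or $p$. Let $\delta\le\delta_0$, $p>p_0$, and $k\ge T$.

\emph{The set $S_k$ contains $\Omega$.} The penalty vanishes along the trajectories given by F, and $W_0\le\Wl$ on $D'$. So $W_\tau(x_0)$ is at most \eqref{steer}, and $W_k(x_0)\le W_\tau(x_0)<p$.

\emph{Behavior in $D$.} Let $x\in D$, and let $v$ attain $m_{\Wl}(x)$. Then $f(x,v)\in F_{\Wl}(x)\subseteq D'$, where $W_k\le W_0\le\Wl$. Hence $m_{W_k}(x)\le m_{\Wl}(x)$. If $u$ satisfies \eqref{incl} for $W_k$ and $y=f(x,u)$, then
\begin{equation*}
l(x,u)+W_k(y)\le m_{\Wl}(x)+\ep\|x\|<p.
\end{equation*}
Since $W_k\ge\min\{p,\Wl\}$, this forces $W_k(y)\ge\Wl(y)$. So $u$ satisfies \eqref{incl} for $\Wl$, and
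\begin{equation*}
F_{W_k}(x)\subseteq F_{\Wl}(x)\subseteq D,\quad x\in D.
\end{equation*}
By Lemmas \ref{succ} and \ref{block}, trajectories in $D$ stay in $D$ and obey the exponential bound of $\Wl$, with constants $c,\lambda$.

\emph{Behavior in $S_k\setminus D$.} Here $W_k(x)<p=\bar W(x)$, so the cap in \eqref{bellman} is inactive. Using $W_{k-1}\ge W_k$, we get
\begin{equation*}
W_k(x)=h(x)+P(x)+m_{W_{k-1}}(x)\ge\ep\|x\|+m_{W_k}(x).
\end{equation*}
By \eqref{incl}, every successor satisfies $W_k(x^+)\le W_k(x)-\|x\|$, and so it lies in $S_k\subset X$. Choose $r'>0$ with $B_{r'}\subseteq D$. Then the trajectory enters $D$ after at most $p/r'$ steps. With $r_X=\max_X\|x\|$, every trajectory from $S_k\setminus D$ therefore satisfies
\begin{equation*}
\|x_t\|\le c\,r_X\lambda^{t-p/r'}\le\big(c\,r_X\lambda^{-p/r'}/r'\big)\lambda^t\|x_0\|.
\end{equation*}
This proves S. The equivalence in (i) follows because $S_k$ is a neighborhood of $\Omega\cup\{0\}$.

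\subsubsection{Proof of (ii)}
Let $(A,B)$ be stabilizable. In suitable linear coordinates $x=(y,w)$, the dynamics near the origin are
\begin{equation*}
y^+=A_{11}y+A_{12}w+B_1u,\qquad w^+=A_{22}w,
\end{equation*}
where $(A_{11},B_1)$ is controllable and $A_{22}$ has spectral radius below one. Either block may be absent. Choose $H$ such that $A_0=A_{11}+B_1H$ is nilpotent. Choose $\sigma\in(0,1)$ and $j_0\ge1$ with $\|A_{22}^{j_0}\|_1\le\sigma^{j_0}$. The polyhedral norms
\begin{equation*}
\nu_1(y)=\sum_{j=0}^{n}(4\kappa)^j\|A_0^jy\|_1,\quad\nu_2(w)=\sum_{j=0}^{j_0-1}\sigma^{-j}\|A_{22}^jw\|_1
\end{equation*}
satisfy $\nu_1(A_0y)\le\nu_1(y)/(4\kappa)$ and $\nu_2(A_{22}w)\le\sigma\nu_2(w)$. Let $\nu(x)=\nu_1(y)+\nu_2(w)$. Choose $c_1>0$ with $l(x,Hy)+\ep\|x\|\le c_1\nu(x)$ for all $x$, and set
\begin{equation*}
\Wl=4c_1\nu .
\end{equation*}

Let $x$ be small, and let $u$ satisfy \eqref{incl} for $\Wl$. Then $Hy\in U$, and by \eqref{small} both $(x,u)$ and $(x,Hy)$ lie in the region where $f$ is linear. Bound $m_{\Wl}(x)$ using the input $Hy$, and divide \eqref{incl} by $4c_1$. This gives
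\begin{align*}
\nu_1(y^+)&\le\tfrac14\nu(x)+\kappa\big[\nu_1(A_0y+A_{12}w)+\nu_2(A_{22}w)\big]\\
&\le\tfrac12\nu_1(y)+c_2\nu_2(w)
\end{align*}
for a constant $c_2>0$. Also $\nu_2(w^+)\le\sigma\nu_2(w)$, whatever the input. The norm $L(x)=\nu_1(y)+\frac{2c_2}{1-\sigma}\nu_2(w)$ therefore satisfies $L(x^+)\le\frac{1+\sigma}{2}L(x)$. A small sub-level set of $L$ is invariant and lies in $X$, so $\Wl$ tolerates $(\zeta,\ep)$ locally.

Conversely, suppose that some reference tolerates $(\zeta,\ep)$ locally. By \eqref{small}, the closed-loop trajectories from small initial states remain in the linear region, and they converge to the origin. This excludes uncontrollable eigenvalues of modulus at least one.

\subsubsection{Proof of (iii)}
Apply F with $O=B_r$, and choose $\delta_0\le\delta_1$ with $B_{cr}\subseteq X_{\delta_0}$. By F and \eqref{local}, $J^\kappa_{\delta_0}$ is bounded on $\Omega$. Let $p_0=\max\{r,(1+\eta)\sup_\Omega J^\kappa_{\delta_0}\}$. For $\delta\le\delta_0$ we have $J^\kappa_\delta\le J^\kappa_{\delta_0}$, so Lemma \ref{residual} gives $\Omega\subset S_k$ whenever $p>p_0$.

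For $k\ge\bar k$, C1, Lemma \ref{succ}(i), and \eqref{key} give \eqref{decrease}. Hence $S_k\subset X$ is invariant, and $W_k(x^+)\le(1-1/\bar b)W_k(x)$. It follows that $\|x_t\|\le\bar b(1-1/\bar b)^t\|x_0\|$, which proves S.

\subsubsection{Proof of Corollary \ref{cost}}
The derivation of \eqref{decrease} uses only the assumptions of Lemma \ref{residual}. Summing \eqref{decrease} over time gives the first bound.

For the second, we may assume that $J^*_\delta(x_0)$ is finite. An optimal trajectory $(x^*_t,u^*_t)$ then exists by a diagonal argument and Fatou's lemma, since $X_\delta$ is closed and the cost bounds the inputs. Let $j_t=J^*_\delta(x^*_t)$ and $q=1-1/\gamma$. Then $j_t-j_{t+1}=l(x^*_t,u^*_t)\ge j_t/\gamma$, so $j_t\le q^tj_0$. The assumption $2\zeta\gamma<1+\zeta$ means that $\kappa q<1$. Summation by parts gives
\begin{align*}
J^\kappa_\delta(x_0)&\le j_0+(\kappa-1)\sum_{t\ge1}\kappa^{t-1}j_t\\
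&\le\frac{1-q}{1-\kappa q}\,j_0=\frac{1-\zeta}{1+\zeta-2\zeta\gamma}\,j_0 .
\end{align*}

\subsection{Proof of Theorem \ref{limits}}
\subsubsection{Proof of (i)}
Let $U_0$ be a countable dense subset of $U$. Let $Z$ be the set of states from which some finite, possibly empty, sequence of inputs in $U_0$ reaches $\partial X\cup\{0\}$. For fixed $u$, the map $f(\cdot,u)$ has finitely many nonsingular affine pieces, so preimages of null sets are null. Since $\partial X\cup\{0\}$ is null, so is $Z$.

Take any reference, the exact critic $\hat J=V$, and $x_0\notin Z$. At each $x\ne0$, some input in $U_0$ satisfies C2, by continuity and because $\ep\|x\|>0$. Using such inputs, we obtain a closed-loop trajectory that never meets $\partial X\cup\{0\}$. If this trajectory is safe and converges, then $x_0\in X^\circ$.

\subsubsection{Proof of (ii)}
In \eqref{scalar}, the possible successors of $x>0$ form the interval $[\max\{ax,x-1\},x]$. We use the following fact.

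(T): If $\kappa W(y)\ge W(x)$ for every possible successor $y$ of $x>0$, then a fixed critic keeps the state at $x$ forever.

Indeed, the critic $\hat J=\max\{W,\min\{\kappa W,W(x)\}\}$ satisfies C1. It has $\hat J(y)\ge W(x)=\hat J(x)$ for all such $y$. So $u=0$ is the unique minimizer at $x$, and $f(x,0)=x$.

Every reference has the form $W(y)=wy$ with $w>0$ on some interval $[0,r]$ with $r\le1$. The assumption in (ii) means that $\kappa a\ge1$. Hence T applies to every $x\in(0,r]$.

\subsubsection{Proof of (iii)}
The inputs $u_t=(1-a)|x_t|$ cost $(1/(1-a)+\varepsilon)|x_0|=\gamma|x_0|$, which bounds $J^*_\delta$ on $X_\delta$. Also $\kappa a<\kappa(1-1/\gamma)<1$. With $w$ and $r$ as above and $x\in(0,r]$,
\begin{equation*}
m_W(x)=x+x\min\{\kappa w,\ \varepsilon(1-a)+\kappa wa\}.
\end{equation*}
If the first term attains the minimum, then $u=0$ satisfies \eqref{incl}. The state can then stay at $x$, at infinite cost. Otherwise, $u=(1-\kappa a)x$ satisfies \eqref{incl} and gives the successor $\kappa ax$. By Lemma \ref{succ}(ii), $x_t=(\kappa a)^tx_0$ is then the state sequence of a closed-loop trajectory. Its cost is at least $x_0/(1-\kappa a)\ge J^*_\delta(x_0)/(\gamma(1-\kappa a))$. The stated limit follows from $a\to1-1/\gamma$.

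\subsubsection{Proof of (iv)}
Let $W$ tolerate $(\zeta,\ep)$ on $[-N,N]$. By T, every $x\in[1,N]$ has a possible successor $y\in[x-1,x]$ with $\kappa W(y)<W(x)$. Applying this $N-1$ times from $x=N$ gives a point $y\in[1,N]$ with $\kappa^{N-1}W(y)<W(N)$.

For option (a), we have $W_k\ge1$ on $[1,N]$. From $x\in[1,N]$, the trajectory $x_t=\max\{x-t,0\}$ stays in $X_\delta$. Its stage costs are at most $N-t+1$ for $t<N$, and zero afterwards. Hence
\begin{equation*}
W_k(x)\le(1+\eta)\,\kappa^N\sum_{j\ge1}(j+1)\kappa^{-j},
\end{equation*}
which completes the proof.

\end{document}
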